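# Sharp Tail Estimates for the Sample Approximation of Moment Robust Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage distributionally robust unit commitment problem with known mean can be approximated by keeping $N$ randomly drawn constraints of its semi-infinite dual. Gourtani, Xu, Pozo and Nguyen showed, for uniform sampling, that the probability $P_N$ of an error of at least $\epsilon$ in the optimal value decays exponentially. For convex recourse, scenario theory sharpens this to $O(N^de^{-\beta N})$. Here $\beta$ is the exact exponent, and $d$ is the number of continuous first-stage variables plus the dimension of the uncertainty. We study the polynomial factor. We assume that $d\ge2$, the first-stage set and the support are compact, the recourse function is Lipschitz, and the mean is interior to the convex hull of the support.

For every sampling distribution with that support, and almost every choice of $\epsilon$, cost vector and mean, we prove $P_N=O(N^{d/2}(\log N)^{5d}e^{-\beta N})$ without convexity. The logarithm disappears for a positive continuous density on a convex support. For linear recourse, polyhedral constraints and support, and a piecewise analytic density bounded away from zero, we prove $P_N\sim CN^\gamma(\log N)^me^{-\beta N}$ for every choice of these data. For almost every choice this becomes $P_N\sim CN^{r/2}e^{-\beta N}$, where $r\le d$ counts the nonzero principal curvatures of a level surface of $\beta$. Examples show that the power $d/2$ is attained and that an exceptional set of data is unavoidable.

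**Key words:** Unit commitment problem; distributionally robust optimization; semi-infinite programming; scenario approach; sharp large deviations

## 1 Introduction

A system operator commits generating units a day before the wind is known, often with little more than a forecast of the mean net load and a range for it. Gourtani, Xu, Pozo and Nguyen [15] protect the schedule against every distribution consistent with this information. Duality turns their model into a mixed integer semi-infinite program with optimal value $\vartheta$. Keeping $N$ sampled constraints gives a mixed integer linear program with optimal value $\vartheta_N$. Their main theorem [15, Theorem 3.1] states that under uniform sampling

$$P_N:=\mathrm{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)\le C(\epsilon)e^{-\beta(\epsilon)N}$$

for large $N$, with unspecified positive constants. They leave open the case of a general density that is positive in the interior of the support.

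The related literature falls into three groups.

- *Discretization of minimax problems.* Anderson et al. [1] and Xu et al. [22] obtain exponential convergence under tail conditions. Liu et al. [18] bound the error through a distance between the support and the sample, and Assif et al. [2] give guarantees for nonconvex problems. These results do not determine the order of $P_N$.

- *Scenario theory.* Campi and Garatti [8] bound the tail of the violation probability of a sampled convex program by a binomial tail; see Calafiore [7] for recent developments. Mohajerin Esfahani et al. [19] transfer this bound to optimal values and allow binary variables. In our notation, an error of at least $\epsilon$ forces a violation probability of at least $1-e^{-\beta}$. Under the hypotheses of [8], applied to each binary vector, it follows that $P_N=O(N^de^{-\beta N})$. This is the best general bound that we know, and its exponent is exact.

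- *Random convex hulls.* When the recourse cost vanishes, $P_N$ is the probability that the convex hull of the sample misses the mean. Wendel [21] computes this probability for symmetric distributions, and Kabluchko and Zaporozhets [17] for Gaussian ones. Hayakawa et al. [16] bound it in terms of the Tukey depth.

Table 1 compares the bounds on $P_N$. "Data" refers to $\epsilon$, the first-stage cost vector and the mean.

Table 1: Estimates of the error probability

| Reference | Sampling | Recourse | Data | Estimate of $P_N$ |
|---|---|---|---|---|
| [15] | uniform | linear | all | exponential decay |
| [8, 19] | arbitrary | convex | all | $O(N^de^{-\beta N})$ |
| Theorem 3.1(a) | arbitrary | Lipschitz | almost all | $O(N^{d/2}(\log N)^{5d}e^{-\beta N})$ |
| Theorem 3.1(b) | condition (A) | Lipschitz | almost all | $O(N^{d/2}e^{-\beta N})$ |
| Theorem 4.1(a) | condition (B) | linear | all | $\sim CN^\gamma(\log N)^me^{-\beta N}$ |
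| Theorem 4.1(b) | condition (B) | linear | almost all | $\sim CN^{r/2}e^{-\beta N}$ |

Under the standing assumptions of Section 2.1, our contributions are the following.

- For almost all data we halve the power of $N$ in the scenario bound and dispense with convexity. This holds up to logarithms for every sampling distribution. It holds without logarithms for positive continuous densities on a convex support.

- For polyhedral models with piecewise analytic densities bounded away from zero, we replace the inequality by an asymptotic equivalence, in the spirit of Bahadur and Rao [3]. This covers the model of [15] with uniform sampling on a box. For almost all data we identify the power of $N$ geometrically.

- We show that the power $d/2$ occurs on an open set of data, and that larger powers occur for exceptional data.

Section 2 sets out the model and the exponent. Section 3 proves the upper bounds and Section 4 the exact asymptotics. Section 5 computes the power of $N$ in specific cases, and Section 6 concludes.

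## 2 Robust unit commitment problem

### 2.1 Moment model and sample approximation

Let $\mathcal X\subset\{0,1\}^{n_0}\times\mathbb R^{n_1}$ be the nonempty compact set of first-stage decisions, and let $n=n_0+n_1$. Write $\mathcal X_u$, $u\in U$, for the nonempty slices of $\mathcal X$ with binary part $u$. The net load $\xi$ ranges over a compact set $\Xi\subset\mathbb R^T$, and the second-stage cost $g:\mathcal X\times\Xi\to\mathbb R$ is Lipschitz. We assume

$$d:=n_1+T\ge2.$$

Let $\xi^1,\xi^2,\dots$ be independent with a common distribution $Q$ whose support is $\Xi$.

For a cost vector $c$ and a mean $\mu$, put

$$H(x,\alpha,\xi):=c\cdot x+g(x,\xi)-\alpha\cdot(\xi-\mu).$$

After the variable $\alpha_0$ is eliminated, programs (3.5) and (3.8) of [15] have the optimal values

$$\vartheta=\inf_{x\in\mathcal X,\,\alpha\in\mathbb R^T}\ \max_{\xi\in\Xi}H(x,\alpha,\xi),\qquad \vartheta_N=\inf_{x\in\mathcal X,\,\alpha\in\mathbb R^T}\ \max_{i\le N}H(x,\alpha,\xi^i).$$

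We call the data $(\epsilon,c,\mu)$ *admissible* if $\epsilon>0$, $c\in\mathbb R^n$ and $\mu\in\operatorname{int}\operatorname{conv}\Xi$. The last condition is needed: if $Q$ has a density and $\mu$ is on the boundary, then $\vartheta_N=-\infty$ almost surely. For admissible data, $\vartheta$ is finite and $\vartheta_N\le\vartheta$, so

$$P_N=\mathrm{Prob}(\vartheta_N\le t),\qquad t:=\vartheta-\epsilon.$$

We encode the data by $\theta:=(t,c,\mu)$. Since $\vartheta$ is concave in $(c,\mu)$, the map $(\epsilon,c,\mu)\mapsto\theta$ is a measure-preserving homeomorphism of the admissible set onto an open set. "Almost all" refers to Lebesgue measure, with $\mathcal X$, $g$ and $Q$ fixed.

A function on a polytope is *piecewise analytic* if the polytope is tiled by finitely many polytopes, in the interior of each of which the function agrees with a function analytic in a neighbourhood of that tile. Some results need one of the following conditions.

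**(A)** $\Xi$ is convex, and $Q$ has a density that is bounded away from zero on each compact subset of $\operatorname{int}\Xi$.

**(B)** $\Xi$ and all $\mathcal X_u$ are polytopes, $g=\max(g_1,\dots,g_J)$ with $g_j$ affine in $(x,\xi)$, and $Q$ has a piecewise analytic density that is bounded away from zero on $\Xi$.

Condition (B) implies (A). In [15] the second stage is a linear program whose right-hand side is affine in $(x,\xi)$. Its feasibility does not depend on $\xi$, because load shedding and spillage absorb any imbalance. Once the induced feasibility constraints are included in $\mathcal X$, linear programming duality gives $g$ the form in (B). So (B) holds for that model with uniform or truncated normal sampling on a box.

### 2.2 The exponent

Let $k:=n+T$, and let $S^k$ be the unit sphere of $\mathbb R^{k+1}$. To deal with unbounded multipliers we homogenize:

$$\mathcal Y:=\{\zeta=(\tau,-\tau x,-\alpha):\tau\ge0,\ x\in\mathcal X,\ \alpha\in\mathbb R^T\},\qquad F(\zeta,\xi):=\tau g(x,\xi)-\alpha\cdot\xi.$$

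The set $Y:=\mathcal Y\cap S^k$ is compact. The function $F$ is Lipschitz on $Y\times\Xi$, say with constant $L$, because $\tau'|x-x'|\le|\tau x-\tau'x'|+|\tau-\tau'||x|$. Note that

$$F(\zeta,\xi)\le\theta\cdot\zeta\iff\tau\big(c\cdot x+g(x,\xi)-t\big)\le\alpha\cdot(\xi-\mu).\tag{2.1}$$

For every $\theta\in\mathbb R^{k+1}$ define

$$G(\zeta,a):=Q\{\xi:F(\zeta,\xi)\le a\},\qquad\rho(\theta):=\max_{\zeta\in Y}G(\zeta,\theta\cdot\zeta),\qquad\beta(\theta):=-\log\rho(\theta),\tag{2.2}$$

$$p_N(\theta):=\mathrm{Prob}\big(\exists\zeta\in Y:\ F(\zeta,\xi^i)\le\theta\cdot\zeta\text{ for all }i\le N\big).$$

By Fatou's lemma $G$ is upper semicontinuous. Hence the maximum is attained and $\rho$ is upper semicontinuous. Taking $\tau=0$ and two opposite vectors $\alpha$ shows that $\rho\ge1/2$.

The sets

$$D_s:=\{\theta:\rho(\theta)<s\}=\bigcap_{\zeta\in Y}\{\theta:G(\zeta,\theta\cdot\zeta)<s\}$$

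are open and convex. In the space of data, they play the role that floating bodies play for random polytopes [4]. For a convex set $D$, define the set of approximate normals

$$\mathcal N(D,\theta,\Delta):=\{\zeta\in S^k:\zeta\cdot(\theta'-\theta)\le\Delta\text{ for all }\theta'\in D\}.$$

Since $G(\zeta,\cdot)$ is nondecreasing, for $\zeta\in Y$ we have

$$G(\zeta,\theta\cdot\zeta+\Delta)\ge s\ \Longrightarrow\ \zeta\in\mathcal N(D_s,\theta,\Delta).\tag{2.3}$$

For $0<\eta\le1$, let $Y_\eta$ be a maximal $\eta$-separated subset of $Y$. It has $O(\eta^{-k})$ points. Let $L_1\ge L+|\theta|$. Using a maximizer in (2.2) for the lower bound, and rounding $\zeta$ to $Y_\eta$ for the upper bound, we get

$$\rho(\theta)^N\le p_N(\theta)\le\sum_{\zeta\in Y_\eta}G_\zeta^N,\qquad G_\zeta:=G(\zeta,\theta\cdot\zeta+L_1\eta)\le\rho(\theta+L_1\eta\zeta).\tag{2.4}$$

The next statement is elementary and, in the convex case, implicit in [8].

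**Proposition 2.1** *For admissible data, $\beta=\beta(\theta)>0$, $P_N\le p_N(\theta)$ and $p_N(\theta)^{1/N}\to e^{-\beta}$. Moreover, $P_N=p_N(\theta)$ for all $N$ if $Q$ has a density, or if $\mu$ lies outside a null set depending only on $Q$.*

**Proof:** If $G(\zeta,\theta\cdot\zeta)=1$, then (2.1) holds on all of $\Xi$ by continuity. For $\tau>0$ this gives $\vartheta\le t$, and for $\tau=0$ it contradicts $\mu\in\operatorname{int}\operatorname{conv}\Xi$. Hence $\rho(\theta)<1$. The limit follows from (2.4) and upper semicontinuity, by letting first $N\to\infty$ and then $\eta\downarrow0$.

Suppose $\vartheta_N\le t$. Normalize the vectors $(1,-x,-\alpha)$ along a minimizing sequence and take a limit point. It satisfies (2.1) at every $\xi^i$. Thus $P_N\le p_N(\theta)$.

Conversely, suppose some $\zeta\in Y$ satisfies (2.1) at every $\xi^i$. If $\tau>0$, then $\vartheta_N\le t$. If $\tau=0$, then $\mu$ is either outside the convex hull of the sample, in which case $\vartheta_N=-\infty$, or on its boundary. By Fubini's theorem, the last event has probability zero for almost every $\mu$. It also forces some $T$ or fewer of the vectors $\xi^i-\mu$ to be linearly dependent. So it has probability zero for every $\mu$ when $Q$ has a density. $\square$

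Below, $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on $N$.

## 3 Upper bounds for Lipschitz recourse

We estimate the sum in (2.4). By (2.3), its large terms come from approximate normals of convex sets. At a typical boundary point, these fill a cap of radius about $N^{-1/2}$, while the net has spacing about $N^{-1}$.

### 3.1 Arbitrary sampling distributions

For general $Q$, the sets $D_s$ may grow very irregularly with $s$. We therefore adapt the spacing of the net to $\theta$.

**Lemma 3.1** *For almost every $\theta\in\mathbb R^{k+1}$ there is a constant $C$ such that*

$$p_N(\theta)\le CN^{k/2}(\log N)^{5k}\rho(\theta)^N\qquad\text{for all }N\ge2.$$

**Proof:** Fix $R\ge1$ and put $L_1=L+R$. Let $B$ and $B'$ be the closed balls about the origin with radii $R$ and $R+1$. It suffices to consider $\theta\in B$. For an integer $i\ge2$ put

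$$M=2^i,\qquad\Lambda=i^3,\qquad b=4ki,\qquad E_j=D_{j/M}\quad(j\in\mathbb Z).$$

Constants will not depend on $i$. Let $j=j(\theta)\in\{1,\dots,M+1\}$ satisfy $(j-1)/M\le\rho(\theta)<j/M$. With the convention $\operatorname{dist}(\theta,\emptyset)=\infty$, set

$$\eta(\theta)=\min\{1,\operatorname{dist}(\theta,\mathbb R^{k+1}\setminus E_j)\},\qquad\Delta(\theta)=\min\{1,\operatorname{dist}(\theta,E_{j-b})\}.$$

We proceed in three steps.

**Step 1.** We show that, outside a subset of $B$ of measure $O(i^{-2})$,

$$\eta(\theta)\ge h(\theta):=\max\{1/M,\Delta(\theta)\}/\Lambda.\tag{3.1}$$

The convex hull of the points $\theta\pm\sqrt{k+1}\,h(\theta)e$, where $e$ runs through the coordinate vectors, contains the ball of radius $h(\theta)$ about $\theta$. If (3.1) fails, one of these points is outside $E_j$. Then, on some line $\ell$ through $\theta$ parallel to an axis, $\theta$ is within $\sqrt{k+1}\,h(\theta)$ of an endpoint of the interval $E_j\cap\ell$.

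Fix a line $\ell$ parallel to an axis. Let $\Delta_j$ be the supremum of $\Delta(\theta)$ over $\theta\in B\cap\ell$ with $j(\theta)=j$, or zero if there is no such point. The points of $B\cap\ell$ that are this close to an endpoint have total length at most $C\sum_j(1/M+\Delta_j)/\Lambda$.

Suppose $E_{j-b}$ meets $\ell$. The open segment of length $\Delta(\theta)$ from $\theta$ towards $E_{j-b}\cap\ell$ then lies in $(E_j\setminus E_{j-b})\cap\ell\cap B'$. So $\Delta_j$ is at most the length of this set. Each point belongs to at most $b$ of these sets, so their lengths sum to at most $2b(R+1)$.

There are at most $b$ indices $j$ for which $E_j$ meets $\ell$ and $E_{j-b}$ does not, and for them $\Delta_j\le1$. The total length is therefore $O(b/\Lambda)=O(i^{-2})$. Fubini's theorem proves the claim.

**Step 2.** Let $K\subset B'$ be nonempty, compact and convex, and let $0<\delta\le1$. Put $\Sigma=\{\theta\notin\operatorname{int}K:\operatorname{dist}(\theta,K)\le\delta\}$, and let $\sigma$ be surface measure on $S^k$. We show that

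$$\int_\Sigma\sigma\big(\mathcal N(K,\theta,2\delta)\big)\,d\theta\le C\delta^{1+k/2},\tag{3.2}$$

with $C$ depending only on $k$ and $R$. The use of the metric projection $\Pi$ onto $K$ follows Dudley [13].

Take $\theta\in\Sigma$, $\zeta\in\mathcal N(K,\theta,2\delta)$ and $\lambda\in[1,2]$, and put $w=\theta+\lambda\zeta$. We have $(w-\Pi w)\cdot(\Pi\theta-\Pi w)\le0$ and $|w-\Pi w|\le3$. Hence $(w-\Pi w)\cdot(\theta-\Pi w)\le3\delta$, which gives

$$|\theta-\Pi w|^2\le3\delta+\lambda\zeta\cdot(\Pi w-\theta)\le7\delta.$$

For fixed $w$, let $K'$ be the intersection of $K$ with the ball of radius $\sqrt{7\delta}+\delta$ about $\Pi w$. The possible points $\theta$ lie outside $\operatorname{int}K'$ and within $\delta$ of $K'$. By Steiner's formula and the monotonicity of intrinsic volumes [20], this shell has no more volume than the corresponding shell of the ball, which is $O(\delta^{1+k/2})$.

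Since $w$ ranges over a bounded set, the pairs $(\theta,w)$ have measure $O(\delta^{1+k/2})$. Polar coordinates for $w-\theta$ give (3.2).

**Step 3.** Let $K_j$ be the closure of $E_{j-b}\cap B'$. Apply (3.2) to every nonempty $K_j$ with $j\le M+1$, and to each of the $O(i)$ powers of two $\delta\in[1/(M\Lambda),1]$. By Markov's inequality, outside a set of measure $O(i/\Lambda)=O(i^{-2})$ we have

$$\sigma\big(\mathcal N(K_j,\theta,2\delta)\big)\le\Lambda M\delta^{1+k/2}\tag{3.3}$$

whenever $\theta$ lies in the corresponding shell $\Sigma$. By the Borel–Cantelli lemma, almost every $\theta\in B$ satisfies (3.1) and (3.3) for all large $i$.

Fix such a $\theta$, drop it from the notation, and let $M/2<N\le M$. Use (2.4) with spacing $\eta'=\eta/(2L_1)$. Since $\theta+\eta\zeta/2\in E_j$, every $G_\zeta$ is less than $\rho+1/M$. Thus every term is at most $e^2\rho^N$.

The terms with $G_\zeta<(j-b)/M$ contribute at most

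$$C(M\Lambda)^ke^{-(b-1)/2}\rho^N\le C\rho^N.$$

It remains to count the other terms. If $\Delta=1$, then by (3.1) the whole net has $O(\Lambda^k)$ points.

If $\Delta<1$, let $\delta$ be the least power of two that is at least $\max\{\eta,\Delta\}$. Then $1/(M\Lambda)\le\delta\le\min\{1,2\Lambda\eta\}$, and $\theta$ lies in the shell of $K_j$ of width $\delta$. By (2.3), each remaining net point belongs to $\mathcal N(K_j,\theta,\eta/2)$. The open caps of radius $\eta'/2$ about these points are disjoint. They lie in $\mathcal N(K_j,\theta,2\delta)$, because $\eta/2+(2R+1)\eta'/2\le2\delta$. By (3.3) and $k\ge2$, their number is at most

$$C\eta^{-k}\Lambda M\delta^{1+k/2}\le C\Lambda^{k+1}M\delta^{1-k/2}\le C\Lambda^{3k/2}M^{k/2}.$$

Since $\Lambda^{3k/2}=i^{9k/2}$, the bound holds for large $N$. Enlarging $C$ covers all $N\ge2$. $\square$

### 3.2 Sampling distributions with positive density

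**Lemma 3.2** *Assume (A), and let $0<s_0<s_1<1$. There is $\kappa>0$ such that, for all $\zeta\in Y$, $a\in\mathbb R$ and $h\ge0$,*

$$G(\zeta,a)\ge s_0\ \Longrightarrow\ G(\zeta,a+h)\ge\min\{s_1,\ G(\zeta,a)+\kappa h\}.$$

*If $\rho(\theta)<1$ and $\rho$ is differentiable at $\theta$, then $\nabla\rho(\theta)\ne0$, and $\nu(\theta):=\nabla\rho(\theta)/|\nabla\rho(\theta)|$ is the only maximizer in (2.2).*

**Proof:** Choose a convex body $\Xi'\subset\operatorname{int}\Xi$ with $Q(\Xi\setminus\Xi')\le\frac12\min\{s_0,1-s_1\}$. Suppose $h>0$, $G(\zeta,a)\ge s_0$ and $G(\zeta,a+h)<s_1$. Put $f=\min\{h,(F(\zeta,\cdot)-a)_+\}$.

The sets $\{f=0\}\cap\Xi'$ and $\{f=h\}\cap\Xi'$ have probability at least $\frac12\min\{s_0,1-s_1\}$. By absolute continuity, their volumes are at least some fixed $v>0$. Let $\bar f$ be the average of $f$ over $\Xi'$. The $L^1$ Poincaré inequality on $\Xi'$ gives

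$$vh\le\int_{\Xi'}|f-\bar f|\le CL\operatorname{vol}(\Xi'\cap\{0<f<h\})\le C\big(G(\zeta,a+h)-G(\zeta,a)\big).$$

This proves the first assertion.

Let $\zeta$ be a maximizer at $\theta$. The first assertion gives $\rho(\theta+h\zeta)\ge\rho(\theta)+\kappa h$ for small $h>0$, so the gradient is nonzero. Also $\rho(\theta')\ge\rho(\theta)$ whenever $(\theta'-\theta)\cdot\zeta\ge0$. Hence the gradient is a positive multiple of $\zeta$. $\square$

**Lemma 3.3** *Assume (A). Suppose that (a) $s=\rho(\theta)<1$, (b) $\rho$ is differentiable at $\theta$, and (c) for some $r\ge0$ and all $\Delta\in(0,1]$, the set $\mathcal N(D_s,\theta,\Delta)$ can be covered by $C\Delta^{-r/2}$ balls of radius $\Delta$. Then $p_N(\theta)=O(N^{r/2}s^N)$.*

**Proof:** Use (2.4) with $\eta=1/N$. By (b), every $G_\zeta$ is at most $s+C/N$. The terms with $G_\zeta<s/2$ contribute $O(N^k2^{-N}s^N)$.

Let $j\ge1$, and suppose $G_\zeta\ge\max\{s/2,\ s-j/N\}$. Lemma 3.2 and (2.3) give $\zeta\in\mathcal N(D_s,\theta,C_1j/N)$ for a constant $C_1\ge1$. If $C_1j\le N$, then by (c) there are at most $CN^{r/2}j^k$ such net points. If $C_1j>N$, this bound holds for the whole net.

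Group the terms by the least such $j$. Each term in group $j$ is at most $Ce^{-j}s^N$, and $\sum_jj^ke^{-j}<\infty$. $\square$

We can now state the first main result.

**Theorem 3.1** *Under the standing assumptions of Section 2.1, the following holds for almost all admissible data, with $\beta>0$ given by (2.2) and $C$ depending on the data.*

*(a) For all $N\ge2$,*

$$e^{-\beta N}\le\mathrm{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)\le CN^{d/2}(\log N)^{5d}e^{-\beta N}.$$

*(b) Under (A), the upper bound improves to $CN^{d/2}e^{-\beta N}$.*

**Proof:** The lower bound follows from (2.4) and Proposition 2.1.

For the upper bounds, split $c=(c_0,c_1)$ into its binary and continuous parts. Each slice $\mathcal X_u$ defines a problem without binary variables, with $k=d$ and data $\theta_u=(t-c_0\cdot u,c_1,\mu)$. With the obvious notation,

$$p_N(\theta)\le\sum_up_N^u(\theta_u),\qquad\rho(\theta)=\max_u\rho_u(\theta_u).$$

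The map $\theta\mapsto\theta_u$ is linear and onto, so preimages of null sets are null. It therefore suffices to bound $p_N(\theta)$ when $k=d$, for almost every $\theta$ with $\rho(\theta)<1$. Part (a) now follows from Lemma 3.1.

For (b), note that $\rho$ is quasiconvex. By Crouzeix's theorem [11], a real-valued quasiconvex function on Euclidean space is differentiable almost everywhere. Let $\Omega$ be the set where $\rho<1$ and $\rho$ is differentiable. On $\Omega$ the gradient is nonzero, so $\theta\in\partial D_{\rho(\theta)}$.

Let $Z\subset\Omega$ be the Borel set of points $\theta$ at which $D_{\rho(\theta)}$ has no interior tangent ball. Convex functions are twice differentiable almost everywhere, by Alexandrov's theorem [20]. Hence $Z\cap\{\rho=s\}$ has zero $k$-dimensional measure for every $s$. The set $\Omega$ is a countable union of measurable sets on which $\rho$ is Lipschitz [14, 3.1.8]. The coarea formula [14, 3.2.11], applied on each of them, gives $\int_Z|\nabla\rho|=0$. So $Z$ is null.

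Let $\theta\in\Omega\setminus Z$ and $s=\rho(\theta)$. Then $D_s$ contains an open ball of some radius $R_0$ about $\theta-R_0\nu(\theta)$. Consequently,

$$\zeta\in\mathcal N(D_s,\theta,\Delta)\ \Longrightarrow\ \tfrac12R_0|\zeta-\nu(\theta)|^2=R_0\big(1-\zeta\cdot\nu(\theta)\big)\le\Delta.\tag{3.4}$$

This cap is covered by $O(\Delta^{-k/2})$ balls of radius $\Delta$. Lemma 3.3 applies with $r=k=d$. $\square$

## 4 Exact asymptotics for linear recourse

Throughout this section we assume (B). Thus $P_N=p_N(\theta)$ for all admissible data. "Subanalytic" means globally subanalytic. We use three facts.

- Subanalytic sets and functions include the semialgebraic ones and the restrictions of analytic functions to compact polytopes. The class is closed under first-order definitions, such as suprema, limits and derivatives [12].

- The boundary of a subanalytic set is null. A subanalytic map on an open set is $C^2$ on an open subanalytic subset of full measure. A subanalytic function of one variable has convergent one-sided Puiseux expansions [12].

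- If $f(s,\omega)$ is subanalytic and integrable in $\omega$ for each $s$, then $\int f(s,\omega)\,d\omega$ is a finite sum of products of subanalytic functions of $s$ and logarithms of positive subanalytic functions of $s$. This is due to Comte, Lion and Rolin [10]; see [9, Theorem 1.3].

**Lemma 4.1** *Let $f$ be piecewise analytic on a polytope. Its integral over the subset cut out by a fixed number of affine inequalities is a subanalytic function of their coefficients. In particular, $G$ and $\rho$ are subanalytic.*

**Proof:** Work on one tile. The subset can be triangulated by a bounded number of simplices, whose vertices can be chosen semialgebraically in the coefficients. The integral over a simplex with vertices $v_j$ is its volume times the average of $f(\sum_j\lambda_jv_j)$ over the barycentric coordinates $\lambda$. This average is analytic in the vertices, as they range over a convex neighbourhood of the tile. $\square$

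### 4.1 The form of the asymptotics

We decompose $P_N$ according to the active scenarios, as is customary for random hulls and scenario programs [8, 16]. Linear recourse produces ties. We remove them by a random perturbation, an idea taken from the heating argument of [8], and we let its size tend to zero inside the definitions.

**Lemma 4.2** *For all admissible data there are $C>0$, a rational number $\gamma\ge0$ and an integer $m\ge0$ such that $P_N\sim CN^\gamma(\log N)^m\rho(\theta)^N$.*

**Proof:** Attach to each $\xi^i$ an independent label $\lambda_i$, uniform on $[0,1]$. Let $S=((\xi^i,\lambda_i))_i$ be a nonempty finite list of labelled points. For $u\in U$ and $\delta>0$, consider

$$\min_{y=(x,\alpha)\in\mathcal X_u\times\mathbb R^T}\ \delta|y|^2+\max_i\big(H(y,\xi^i)+\delta\lambda_i\big).\tag{4.1}$$

The objective is strongly convex. Let $y_{u,\delta}(S)$ be its minimizer, and let $v_{u,\delta}(S)$ be the value of the inner maximum there. Both are semialgebraic in $(\delta,S)$. Hence the set of indices that attain the maximum for at least one $u$ is the same for all small $\delta$. Call this set $A(S)$.

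As $\delta\downarrow0$, the least of the optimal values (4.1) over $u$ decreases to the unperturbed optimal value $\vartheta(S)\in[-\infty,\infty)$.

**Step 1.** Almost surely, $|A(S)|\le J_0:=|U|(d+1)$.

Fix $u$ and $\delta$. By Helly's theorem, some sublist $S_I$ with $|I|\le d+1$ has the same optimal value in (4.1). By uniqueness, it has the same minimizer and the same inner maximum. For fixed $I$ and $i\notin I$, the equality

$$H(y_{u,\delta}(S_I),\xi^i)+\delta\lambda_i=v_{u,\delta}(S_I)$$

has probability zero, because $\lambda_i$ is independent of the other terms. Applying this to all $I$, all $u$ and $\delta=1,\frac12,\frac13,\dots$ proves the claim.

**Step 2.** Define

$$W_\delta(S)=\{(\xi,\lambda)\in\Xi\times[0,1]:H(y_{u,\delta}(S),\xi)+\delta\lambda<v_{u,\delta}(S)\text{ for all }u\}.$$

By semialgebraicity, each point either belongs to $W_\delta(S)$ for all small $\delta$ or lies outside it for all small $\delta$. Let $W(S)$ be the set of points of the first kind, and let $w(S)$ be its probability. Then $w(S)$ is the limit of the probabilities of the polyhedra $W_\delta(S)$. By Lemma 4.1, $w$ is subanalytic on lists of any fixed length.

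By convexity, the minimizer of (4.1) does not change when we add or delete terms that are strictly below the maximum at that minimizer. Therefore $A(S)=I$ if and only if $A(S_I)=I$ and all the other points lie in $W(S_I)$. In that case $\vartheta(S)=\vartheta(S_I)$.

Let $\mathcal E_j$ be the semialgebraic set of lists $S$ of length $j$ with $|A(S)|=j$ and $\vartheta(S)\le t$. For $N>J_0$, independence and symmetry give

$$P_N=\sum_{j=1}^{J_0}\binom Nj\,\mathbb E\big[\mathbf 1_{\mathcal E_j}(S)\,w(S)^{N-j}\big],\tag{4.2}$$

where $S$ has length $j$ in the $j$th term.

**Step 3.** Discard the terms of (4.2) that vanish. For a remaining term, put $\Phi(s)=\mathrm{Prob}(S\in\mathcal E_j,\ w(S)>s)$ and $s_j=\sup\{s:\Phi(s)>0\}\in(0,1]$.

By the integration theorem and Puiseux expansion, for small $h>0$ the function $\Phi(s_j-h)$ is a polynomial in $\log h$ whose coefficients are Puiseux series in $h$. It is positive and bounded. Hence

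$$\Phi(s_j-h)\sim a_jh^{b_j}|\log h|^{m_j},$$

with $a_j>0$, rational $b_j\ge0$ and integer $m_j\ge0$. The substitution $s=s_j(1-z/l)$ and dominated convergence give, as $l\to\infty$,

$$\mathbb E[\mathbf 1_{\mathcal E_j}w^l]=\int_0^{s_j}ls^{l-1}\Phi(s)\,ds\sim a_j\Gamma(1+b_j)\,s_j^{\,l+b_j}\,l^{-b_j}(\log l)^{m_j}.$$

All remaining terms in (4.2) are positive, so there is no cancellation. Thus $P_N\sim CN^\gamma(\log N)^ms_*^N$ with $s_*=\max_js_j$. Proposition 2.1 gives $s_*=\rho(\theta)$, and (2.4) gives $\gamma\ge0$. $\square$

### 4.2 The power of $N$

We now use the regularity that tame problems have for generic linear objectives, a principle developed for semialgebraic convex programs by Bolte et al. [5].

On an open subanalytic subset $\Theta_1$ of full measure in $\{\rho<1\}$, the function $\rho$ is $C^2$. For $\theta\in\Theta_1$, Lemma 3.2 identifies the maximizer $\nu(\theta)$, and the polytope

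$$K(\theta):=\{\xi\in\Xi:F(\nu(\theta),\xi)\le\theta\cdot\nu(\theta)\}$$

has probability $\rho(\theta)$. Define

$$r(\theta):=\text{rank of the quadratic form }\nabla^2\rho(\theta)\text{ on }\nu(\theta)^\perp.\tag{4.3}$$

This is the number of nonzero principal curvatures at $\theta$ of the level surface of $\beta$ through $\theta$. Since $\nu$ is the Gauss map of that surface, the map $(\rho,\nu)$ has rank $r+1$.

For the lower bound we need different maximizers to give substantially different polytopes.

**Lemma 4.3** *There is an open set $\Theta_2\subset\Theta_1$ of full measure in which every point has a neighbourhood where $r$ is constant and*

$$Q\big(K(\theta')\,\triangle\,K(\theta'')\big)\ge\kappa|\nu(\theta')-\nu(\theta'')|.\tag{4.4}$$

**Proof: Step 1.** The polytope $K(\theta)$ determines $\nu(\theta)$ up to finitely many choices.

For a polytope $K\subset\Xi$, the function $h_K(\zeta)=\max_{\xi\in K}F(\zeta,\xi)$ is a maximum of finitely many linear forms. Hence $\mathcal Y$ is a finite union of finitely generated cones on each of which $h_K$ is linear. Fix unit generators of these cones. They form a finite subset of $Y$ that depends only on $K$.

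Take $K=K(\theta)$. Then $h_K(\nu(\theta))\le\theta\cdot\nu(\theta)$, and $\nu(\theta)$ is a nonnegative combination of the generators of one cone. So some generator $\zeta$ satisfies $h_K(\zeta)\le\theta\cdot\zeta$. This gives $G(\zeta,\theta\cdot\zeta)\ge Q(K)=\rho(\theta)$. By uniqueness of the maximizer, $\nu(\theta)=\zeta$.

**Step 2.** Finitely many moments distinguish the polytopes $K(\theta)$.

Each $K(\theta)$ is full-dimensional and is tiled by a bounded number of simplices. The integral of a monomial over a simplex is its volume times a polynomial in its vertices. So the difference of corresponding moments of two such polytopes is a polynomial in a fixed finite list of volumes and vertices.

By Hilbert's basis theorem, finitely many of these polynomials generate the ideal of all of them. If those vanish, then all moments agree and the polytopes coincide. Let $\Psi(\theta)$ be the vector of these finitely many Lebesgue moments of $K(\theta)$. It is subanalytic by Lemma 4.1.

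**Step 3.** Let $\Theta_2$ be an open set of full measure on which $\Psi$ is $C^1$ and both $r$ and the rank of $\Psi$ are locally constant. Near a point of $\Theta_2$, the rank theorem provides $C^1$ coordinates $(y,z)$, ranging over a box, in which $\Psi$ is a bi-Lipschitz function of $y$ alone.

For fixed $y$, Steps 1 and 2 show that the continuous map $\nu$ takes finitely many values. So $\nu$ depends only on $y$. After shrinking the box,

$$|\nu(\theta')-\nu(\theta'')|\le C|\Psi(\theta')-\Psi(\theta'')|\le C\operatorname{vol}\big(K(\theta')\,\triangle\,K(\theta'')\big).$$

The density is bounded away from zero, so (4.4) follows. $\square$

**Lemma 4.4** *Let $\theta\in\Theta_2$, $s=\rho(\theta)$ and $r=r(\theta)$. Then $r\le d$, and for large $N$,*

$$\kappa N^{r/2}s^N\le p_N(\theta)\le CN^{r/2}s^N.$$

**Proof: Step 1 (upper bound).** Near $\theta$, the boundary of $D_s$ is the $C^2$ surface $\{\rho=s\}$. By the rank theorem, for small $R_1>0$ the map $\nu$ sends the part of this surface within distance $R_1$ of $\theta$ into a set $\mathcal M\subset Y$ that is a bi-Lipschitz image of an $r$-dimensional cube. Since $Y$ lies in finitely many spheres of dimension $d$, we have $r\le d$.

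Let $\zeta\in\mathcal N(D_s,\theta,\Delta)$ with $0<\Delta<R_1/2$. As in the Brøndsted–Rockafellar lemma [6], we find an exact normal close to $\zeta$. Minimize

$$-\zeta\cdot(\theta'-\theta)+\frac{2\Delta}{R_1}|\theta'-\theta|$$

over $\theta'\in\operatorname{cl}D_s$ with $|\theta'-\theta|\le R_1$. The minimum is at most zero, so a minimizer satisfies $|\theta'-\theta|\le R_1/2$. The optimality condition then puts $\zeta$ within $2\Delta/R_1<1$ of the normal cone of $\operatorname{cl}D_s$ at $\theta'$. This cone is therefore nonzero, so it is the ray of $\nu(\theta')$. Hence $\operatorname{dist}(\zeta,\mathcal M)\le4\Delta/R_1$.

The $C^2$ surface has an interior tangent ball at $\theta$, so (3.4) gives $|\zeta-\nu(\theta)|\le C\sqrt\Delta$. Thus $\mathcal N(D_s,\theta,\Delta)$ lies within $C\Delta$ of a part of $\mathcal M$ of diameter $C\sqrt\Delta$. It is covered by $O(\Delta^{-r/2})$ balls of radius $\Delta$, and this is trivially true for $R_1/2\le\Delta\le1$ as well. Lemma 3.3 gives the upper bound.

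**Step 2 (lower bound).** Use $\rho$ as one local coordinate, and select $r$ other coordinates along which the derivative of $\nu$ is injective. This gives a $C^1$ map $\phi(s',y)$, defined near $(s,0)\in\mathbb R\times\mathbb R^r$, such that

$$\phi(s,0)=\theta,\qquad\rho(\phi(s',y))=s',\qquad|\nu(\phi(s',y))-\nu(\phi(s',y'))|\ge\kappa|y-y'|.$$

Put $s'=s-1/N$ and $\theta_y=\phi(s',y)$, where $y$ ranges over

$$\mathcal I=\{y\in N^{-1}\mathbb Z^r:|y|\le aN^{-1/2}\}$$

and $a>0$ is a small constant. Taylor's formula gives

$$\frac1N=\rho(\theta)-\rho(\theta_y)\le\nabla\rho(\theta_y)\cdot(\theta-\theta_y)+C\Big(\frac1{N^2}+\frac{a^2}N\Big).$$

For small $a$ and large $N$, it follows that $\theta_y\cdot\nu(\theta_y)\le\theta\cdot\nu(\theta_y)$. Hence each event $A_y=\{\xi^1,\dots,\xi^N\in K(\theta_y)\}$ is contained in the event that defines $p_N(\theta)$.

We have $\mathrm{Prob}(A_y)=(s')^N$. By (4.4),

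$$\mathrm{Prob}(A_y\cap A_{y'})=\Big(s'-\tfrac12Q\big(K(\theta_y)\triangle K(\theta_{y'})\big)\Big)^N\le(s')^Ne^{-\kappa N|y-y'|}.$$

The sum over $y'\in\mathcal I$ is at most $C(s')^N$. The Cauchy–Schwarz inequality now gives

$$p_N(\theta)\ge\frac{\big(\sum_y\mathrm{Prob}(A_y)\big)^2}{\sum_{y,y'}\mathrm{Prob}(A_y\cap A_{y'})}\ge\kappa|\mathcal I|(s')^N\ge\kappa N^{r/2}s^N.\qquad\square$$

These lemmas yield the second main result.

**Theorem 4.1** *Assume (B), and let $\beta>0$ be given by (2.2).*

*(a) For all admissible data there are $C>0$, a rational number $\gamma\ge0$ and an integer $m\ge0$ such that*

$$\mathrm{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)=(C+o(1))\,N^\gamma(\log N)^me^{-\beta N}.$$

*(b) On an open set of admissible data of full measure,*

$$\mathrm{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)=(C+o(1))\,N^{r/2}e^{-\beta N},$$

*where $r\in\{0,\dots,d\}$ is the rank defined in (4.3).*

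**Proof:** Part (a) is Lemma 4.2. For $\theta\in\Theta_2$, Lemma 4.4 and Proposition 2.1 show that $N^{\gamma-r/2}(\log N)^m$ stays between two positive constants. Hence $\gamma=r/2$ and $m=0$. $\square$

## 5 Case study

### 5.1 Computing the rank

Away from certain coincidences, $r$ can be read off from the maximizer in (2.2).

**Proposition 5.1** *Assume (B), with a density that is continuous on $\Xi$. The following holds on an open subset of $\Theta_2$ of full measure. Suppose $\nu(\theta)=\tau(1,-x,-\alpha)$ with $\tau>0$ and $x\in\mathcal X_u$. Suppose also that the affine functions*

$$\xi\mapsto c\cdot x+g_j(x,\xi)-\alpha\cdot(\xi-\mu)-t,\qquad j\le J,$$

*together with those defining the facets of $\Xi$, are pairwise linearly independent. Then $r=T+\dim\mathcal F$, where $\mathcal F$ is the smallest face of $\mathcal X_u$ containing $x$.*

**Proof:** Partition $\Theta_1$ into finitely many subanalytic sets according to whether $\tau=0$ and, if not, according to the face $\mathcal F$. Remove their boundaries, so that $\mathcal F$ is locally constant.

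Let $V$ be the span of the vectors $(1,-x',-\alpha')$ with $x'\in\mathcal F$ and $\alpha'\in\mathbb R^T$. Its dimension is $1+T+\dim\mathcal F$. Near $\theta$, the map $\nu$ takes values in the unit sphere of $V$. So $r\le\dim V-1$.

For the reverse inequality, put $\zeta=\nu(\theta)$ and $a=\theta\cdot\zeta$. Extend $F(\cdot,\xi)$ to $\mathbb R^{k+1}$ as a maximum of linear forms. The hyperplanes bounding $K(\theta)$ are distinct, so the partial derivatives of $G$ near $(\zeta,a)$ are integrals over facets that vary continuously. Thus $G$ is $C^1$ there, and $\partial_aG(\zeta,a)>0$ by Lemma 3.2.

The local fibre of $(\rho,\nu)$ through $\theta$ is a manifold of codimension $r+1$. For $\theta'$ in this fibre, $G(\zeta,\theta'\cdot\zeta)=G(\zeta,a)$, so $\theta'\cdot\zeta=a$ by Lemma 3.2. The function $\zeta'\mapsto G(\zeta',\theta'\cdot\zeta')$ is invariant under positive scaling, and $\mathcal Y$ contains a neighbourhood of $\zeta$ in $V$. So $\zeta$ is a local maximizer of this function on $V$, and

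$$\nabla_\zeta G(\zeta,a)+\partial_aG(\zeta,a)\,\theta'\in V^\perp.$$

Hence the fibre lies in $\theta+V^\perp$, which gives $r+1\ge\dim V$. $\square$

### 5.2 Sharpness

**Example 5.1 (the power $d/2$ is attained).** Let $T\ge2$, $n_0=0$ and $\mathcal X=[-1,1]^n$. Let $Q$ be uniform on the simplex $\Xi=\{\xi\ge0:\sum_j\xi_j\le1\}$. Let $a_0,\dots,a_{2n}$ be the zero vector and the signed coordinate vectors of $\mathbb R^n$. Put $b_i=(i+2,1,\dots,1)\in\mathbb R^T$ and

$$g(x,\xi)=\max\Big\{\max_{j\le T}(\xi_j-1),\ \max_{0\le i\le2n}(a_i\cdot x-b_i\cdot\xi)\Big\}.$$

Then $g(x,0)=\|x\|_\infty$, and $g(x,\cdot)$ vanishes at the other vertices of $\Xi$.

Take $c=0$ and an interior mean $\bar\mu$. Averaging $H$ over the vertices with the barycentric weights of $\bar\mu$ gives $\max_\xi H\ge(1-\sum_j\bar\mu_j)\|x\|_\infty$. At $x=0$, the maximum is zero if $\alpha=0$ and positive otherwise. So $\vartheta=0$, with the unique solution $(x,\alpha)=(0,0)$. At this solution, with $t=0$, the affine functions in Proposition 5.1 are

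$$\xi_j-1,\qquad-b_i\cdot\xi,\qquad-\xi_j,\qquad\sum_j\xi_j-1.$$

They are pairwise linearly independent.

Let admissible $\theta$ tend to $\bar\theta=(0,0,\bar\mu)$. Then $\rho(\theta)\ge Q\{g(0,\cdot)\le t\}\to1$. By upper semicontinuity, every limit point $\zeta$ of maximizers has $G(\zeta,\bar\theta\cdot\zeta)=1$. As in Proposition 2.1, it has $\tau>0$ and corresponds to an optimal solution. Hence $\zeta=(1,0,0)$.

For $\theta$ near $\bar\theta$, the maximizer therefore has $\tau>0$ and $x\in\operatorname{int}\mathcal X$, and the independence persists. Proposition 5.1 and Theorem 4.1 give

$$P_N\sim CN^{d/2}e^{-\beta N}$$

on a nonempty open set of data. So the power $d/2$ in Theorem 3.1 cannot be lowered for any $n_1\ge0$ and $T\ge2$.

**Example 5.2 (exceptional data exist).** Let $n=0$ and $g=0$, so that $d=T$. Let $Q$ be uniform on a cube with centre $\mu$. Then $P_N$ is the probability that the convex hull of the sample misses $\mu$. Wendel's formula [21] gives

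$$P_N=2^{1-N}\sum_{i=0}^{T-1}\binom{N-1}i.$$

Here $\gamma=d-1$, which exceeds $d/2$ for $d\ge3$. So "almost all" cannot be replaced by "all" in Theorem 3.1 or Theorem 4.1(b).

## 6 Conclusion

For almost all admissible data, the polynomial factor in the error probability of the sampled moment model is at most the square root of the factor given by scenario theory. This holds up to logarithms for arbitrary sampling distributions, and without them under (A). Under (B), which covers the unit commitment model of [15] with uniform sampling on a box, the probability has an exact asymptotic form for all admissible data. For almost all of them, its power of $N$ is half a curvature rank.

The results have limitations. The constant $C$ is not given in closed form and is not uniform in the data, so the theorems describe large $N$ and do not certify a given small sample. "Almost all" refers to the full cost vector. Costs that are constant over time form a lower-dimensional set and may be exceptional, although Proposition 2.1 and Theorem 4.1(a) still apply to them. Finally, we do not know whether a logarithmic factor is needed in Theorem 3.1(a).
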